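# Adversarial bandit algorithms updated in step are efficient for discounted MDPs: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kash, Reyzin and Yu state that a well-mixing discounted MDP can be learned with $\tilde O(\sqrt T)$ regret by placing copies of any slowly changing adversarial bandit algorithm in its states. We give a short, elementary proof of such a reduction. It has a smaller regret bound, holds for every $T$, and does not need the bandits to change slowly. The proof requires a change to their algorithm: all states are updated at the same pace, once per block of steps. Some change is unavoidable, because the theorem is false for the original algorithm. We show that it can suffer linear regret on an MDP with two states and three actions.

## 1 Introduction

A multi-armed bandit (MAB) is a Markov decision process (MDP) with one state. A natural approach to reinforcement learning (RL) is therefore to assign a bandit algorithm to each state and reward it with the discounted return that follows its action. Does a regret guarantee for the bandit algorithm, used as a black box, give a regret guarantee for the MDP?

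The main theorem of Kash, Reyzin and Yu [2022, Theorem 20], hereafter KRY, says that it does. Suppose that all stationary probabilities are at least $\beta$, the mixing time is at most $\tau$, and $T$ is large. Suppose also that the bandit algorithm has regret $O(\sqrt{AT\ln A})$ and changes at rate $O(1/\sqrt T)$. The theorem bounds the expected regret of their algorithm MAIN×BOLD by[^1]

$$\tilde O\left(\frac{\tau\,(S^2+SA)\sqrt T}{\sqrt\beta\,(1-\gamma)^4}\right).\tag{1}$$

**We do not prove this statement for MAIN×BOLD, because it is false for that algorithm** (Theorem 13). We prove it in stronger form after changing the schedule on which the bandits are updated. With the same inputs, the same Monte Carlo returns and the same assumptions on the MDP, Theorem 11 gives expected regret

$$\tilde O\left(\frac{\sqrt\tau\;S\sqrt{AT}}{\sqrt\beta\,(1-\gamma)^{5/2}}\right).\tag{2}$$

This holds for every $T$ and every bandit algorithm with the stated regret, however fast it changes.

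The proof occupies Sections 3.1 and 4, and uses nothing beyond the Bellman equations and elementary probability. It needs no perturbation bounds for drifting policies, no mixing analysis of time-varying chains, no theorem on delayed feedback and no time-augmented MDP. The appendix serves only the counterexample.

[^1]: The power of $1-\gamma$ is the one in KRY's Corollary 16. We treat their additional factor $\gamma(1+\gamma)$ as a constant, since regret cannot vanish as $\gamma\to0$. Our $\tilde O$ hides only logarithms. KRY also absorb powers of the rollout length $H$ into $\tilde O$. Under that convention $\gamma$ disappears from (2), because $H+1\ge 1/(1-\gamma)$ for $T\ge8$.

### 1.1 Prior Work

Placing a no-regret learner in each state goes back to Even-Dar et al. [2009], and with bandit feedback to Neu et al. [2010]. Both assume known dynamics. Jonckheere et al. [2023] run general full-information learners on advantage functions. Our Lemma 7 is the standard decomposition behind this line of work, a form of the performance difference lemma of Kakade and Langford [2002].

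The algorithm closest to ours is MDP-OOMD of Wei et al. [2020], for average-reward ergodic MDPs. We take from it the idea of freezing the policy for a block and then updating every state once. MDP-OOMD uses a particular log-barrier learner, relies on its stability, feeds it averaged importance-weighted vectors, and is given the mixing and hitting times. We pass one first-visit return [Singh and Sutton, 1996] to an arbitrary bandit algorithm, and find the block length by doubling.

Update frequencies are known to matter in Monte Carlo control. Tsitsiklis [2002] proves convergence when they are uniform, and Oliviers and Vinnicombe [2026] give counterexamples for Monte Carlo Exploring Starts. D'Andrea and Light [2026] characterize statewise no-regret learning in stochastic games by an equilibrium condition on visit-weighted advantages. They realize these equilibria with learners that see the state and agree on a plan. Our counterexample is in the same spirit, but must use identical, slowly changing bandits that see neither the state nor the global clock. It also uses the familiar device of following a script with a no-regret fallback, as in Arora et al. [2018, Lemma B.11].

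The conference version of KRY [Kash et al., 2024] revises the analysis and the dependence on the parameters. It still asserts $\tilde O(\sqrt T)$ regret for the same algorithm on a fixed MDP, so the counterexample applies to it as well.

## 2 Preliminaries

### 2.1 Assumptions

The MDP has $S$ states, $A$ actions, an unknown kernel $P$, unknown and possibly random rewards in $[0,1]$, and a discount factor $\gamma\in[0,1)$. A stationary randomized policy $\pi$ induces a transition matrix $P^\pi$ with stationary distribution $\mu^\pi$. We keep the two assumptions of KRY.

**Assumption 1.** There is $\beta>0$ with $\mu^\pi(s)\ge\beta$ for all $\pi$ and $s$.

**Assumption 2.** There is $\tau\ge1$ with $\|(\mu-\mu')P^\pi\|_1\le e^{-1/\tau}\|\mu-\mu'\|_1$ for all $\pi$ and all state distributions $\mu,\mu'$.

The learner is told neither $\beta$ nor $\tau$.

### 2.2 MDP and Regret

Let $V^\pi$ and $Q^\pi$ be the discounted value functions of $\pi$. They take values in $[0,1/(1-\gamma)]$. Fix a deterministic optimal policy $\pi^*$, with values $V^*$ and $Q^*$. The learner follows a single trajectory $(s_t,a_t,r_t)_{t\ge1}$ and uses policy $\pi_t$ at step $t$. Like KRY, we use the regret of Liu and Su [2020] in the form given by He et al. [2020].

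**Definition 3.** $\displaystyle \mathrm{Reg}(T)=\sum_{t=1}^T\big[V^*(s_t)-V^{\pi_t}(s_t)\big].$

Every term of this sum lies in $[0,1/(1-\gamma)]$.

### 2.3 Bandit algorithms

A bandit algorithm BASE is given a horizon $n$ and maps its past arms and rewards to a distribution $p_i$ over arms. In round $i$ an adversary picks $y_i\in[0,1]^A$, possibly at random and as a function of the past. Then $a_i\sim p_i$ is drawn and $y_i(a_i)$ is revealed.

**Definition 4.** BASE has *regret coefficient* $\rho$ if, for every horizon $n$, adversary and arm $a$,

$$\mathbb E\sum_{i=1}^n\big[y_i(a)-y_i(a_i)\big]\le\rho\sqrt n .$$

The hypothesis of KRY is $\rho=O(\sqrt{A\ln A})$. In their reduction, as in ours, the adversary must be allowed to depend on the past, because a bandit's earlier actions affect its later returns. The bound also holds if the adversary ends the game early, since it could play $y_i=0$ in the remaining rounds.

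The next notion is needed only for the counterexample.

**Definition 5.** BASE is *slowly changing with rate* $c_n$ if, with horizon $n$, it always satisfies $\|p_{i+1}-p_i\|_1\le c_n$.

## 3 A black-box algorithm

We use the rollout length and truncated return of KRY,

$$H=\Big\lceil\log_\gamma\frac{1-\gamma}{\sqrt T}\Big\rceil,\qquad \bar g_t=\sum_{\ell=0}^{H}\gamma^\ell r_{t+\ell},$$

with $H=0$ if $\gamma=0$. Then $\gamma^{H+1}\le1/\sqrt T$ and $(1-\gamma)\bar g_t\in[0,1]$.

MAIN×BOLD turns every visit to a state into a bandit round. Our algorithm, FIRST, uses only the first visit in each block.

> **Algorithm 1** (FIRST). *Require:* $\gamma$, $T$, BASE. Stop after $T$ steps.
>
> 1. Set $L\leftarrow H+1$.
> 2. Begin an **epoch**: place a fresh copy $\mathrm{BASE}_s$, with horizon $n=\lceil T/L\rceil$, in each state $s$.
> 3. Play a **block**: let $\pi(\cdot|s)$ be the current distribution of $\mathrm{BASE}_s$ for each $s$, and follow $\pi$ for $L$ steps. The first $L-H$ steps are the block's **window**.
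> 4. For each state $s$ visited in the window, let $t$ be its first visit there. Update $\mathrm{BASE}_s$ with arm $a_t$ and reward $(1-\gamma)\bar g_t$.
> 5. If the window visited every state, go to 3. Otherwise set $L\leftarrow2L$ and go to 2.

In the analysis we let the block containing step $T$ run to its end. An epoch has at most $n$ blocks.

### 3.1 Monte Carlo estimator

**Lemma 6.** Let $t$ be the first visit to $s$ in the window of a block with policy $\pi$. Given the history up to $s_t$, and given $a_t=a$, the mean of $(1-\gamma)\bar g_t$ lies between $(1-\gamma)Q^\pi(s,a)-1/\sqrt T$ and $(1-\gamma)Q^\pi(s,a)$.

**Proof.** The time $t$ is a stopping time, and steps $t,\dots,t+H$ lie in the block. So $\bar g_t$ is a truncated return of the fixed policy $\pi$. After scaling by $1-\gamma$, the omitted tail lies in $[0,\gamma^{H+1}]$. ∎

## 4 Regret analysis

The analysis has three stages.

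- **Stage I.** The Bellman equations reduce global regret to local regrets in which every block has equal weight.
- **Stage II.** Each bandit plays one round per block, so it controls this equally weighted sum.
- **Stage III.** The blocks stay short. Only this stage uses Assumptions 1 and 2.

### 4.1 Reduction from global to local regret

**Lemma 7.** Let $\pi^1,\dots,\pi^K$ be random policies, where $K$ is random and bounded. Suppose that for every $s$,

$$\mathbb E\sum_{k=1}^K\big[Q^{\pi^k}(s,\pi^*(s))-V^{\pi^k}(s)\big]\le B .$$

Then $D(s):=\mathbb E\sum_{k=1}^K[V^*(s)-V^{\pi^k}(s)]\le B/(1-\gamma)$ for every $s$.

**Proof.** For any $\pi$, and with $a^*=\pi^*(s)$, the Bellman equations give

$$V^*(s)-V^\pi(s)=Q^\pi(s,a^*)-V^\pi(s)+\gamma\sum_{s'}P(s'|s,a^*)\big[V^*(s')-V^\pi(s')\big].$$

Sum over $\pi^1,\dots,\pi^K$ and take expectations to get $D(s)\le B+\gamma\max_{s'}D(s')$. Now maximize over $s$. ∎

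### 4.2 Sticky bandits

KRY call the local bandits *sticky* because they learn only when their state is visited. Under FIRST, each bandit misses at most one block of its epoch, namely the last.

In this subsection we fix an epoch with block length $L$ and condition on the history at its start. Let $\pi^1,\dots,\pi^K$ be the policies of its blocks, so that $K\le n\le T$.

**Lemma 8.** The hypothesis of Lemma 7 holds with $B=(\rho+2)\sqrt n/(1-\gamma)$.

**Proof.** Fix $s$, put $a^*=\pi^*(s)$, and let

$$\alpha_k=(1-\gamma)\big[Q^{\pi^k}(s,a^*)-V^{\pi^k}(s)\big]\le1 .$$

Let $I_k$ indicate that the window of block $k$ visits $s$.

The MDP and the other bandits together form an adversary for $\mathrm{BASE}_s$, as follows. Pause at the first visit to $s$ in window $k$, before the action is drawn. For each action $a$, sample a continuation of the block that starts with $a$ and then follows $\pi^k$. Let $y_k(a)$ be its value of $(1-\gamma)\bar g_t$. Now draw the action $a^k\sim\pi^k(\cdot|s)$ independently and adopt its continuation. This leaves the law of the run unchanged. The vector $y_k$ is fixed before $a^k$ is drawn, and $\mathrm{BASE}_s$ observes exactly $y_k(a^k)$.

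Definition 4 and Lemma 6 therefore give

$$\rho\sqrt n\;\ge\;\mathbb E\sum_{k\le K:\,I_k=1}\big[y_k(a^*)-y_k(a^k)\big]\;\ge\;\mathbb E\sum_{k=1}^K I_k\alpha_k-\frac n{\sqrt T}.$$

At most one block has $I_k=0$, because such a block ends the epoch. Hence

$$\mathbb E\sum_{k=1}^K\alpha_k\le\rho\sqrt n+\frac n{\sqrt T}+1\le(\rho+2)\sqrt n .\qquad∎$$

**Corollary 9.** The epoch contributes at most $(\rho+2)S\sqrt{2LT}/(1-\gamma)^2$ to the expected regret.

**Proof.** If $L>T$, use $\mathrm{Reg}(T)\le T/(1-\gamma)$. Otherwise $n\le2T/L$. Since $V^*-V^{\pi^k}\ge0$, block $k$ contributes at most $L\sum_s[V^*(s)-V^{\pi^k}(s)]$. By Lemmas 7 and 8, the expected total is at most $LS(\rho+2)\sqrt n/(1-\gamma)^2$, and $L\sqrt n\le\sqrt{2LT}$. ∎

### 4.3 Block length

Define

$$d=\Big\lceil\tau\ln\frac2\beta\Big\rceil,\qquad W=1+d\,\Big\lceil\frac2\beta\ln(ST^2)\Big\rceil .$$

**Lemma 10.** If $L\ge H+W$, then, given any history before a block, its window misses some state with probability at most $1/T^2$.

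**Proof.** By Assumption 2, after $d$ steps of $\pi$ from any state, the state distribution is within $2e^{-d/\tau}\le\beta$ of $\mu^\pi$ in $\ell_1$. Each coordinate is then within $\beta/2$ of $\mu^\pi(s)$, so it is at least $\beta/2$ by Assumption 1. Inspecting the window every $d$ steps shows that it misses a given state with probability at most $(1-\beta/2)^{(W-1)/d}\le1/(ST^2)$. Take a union bound over states. ∎

**Theorem 11** (Reduction). Let the MDP satisfy Assumptions 1 and 2, and let BASE have regret coefficient $\rho$. For every $T$, FIRST satisfies

$$\mathbb E\,\mathrm{Reg}(T)\le\frac{8(\rho+2)\,S\sqrt{(H+W)\,T}}{(1-\gamma)^2}.$$

In particular, if $\rho=O(\sqrt{A\ln A})$, then the bound (2) holds, and hence so does (1).

**Proof.** Let $L^*$ be the first term of $H+1,\,2(H+1),\,4(H+1),\dots$ that is at least $H+W$. Then $L^*\le2(H+W)$. Each block length is used by at most one epoch. By Corollary 9, the epochs with $L\le L^*$ contribute at most

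$$\frac{(\rho+2)S}{(1-\gamma)^2}\cdot\frac{\sqrt{2L^*T}}{1-2^{-1/2}}\le\frac{7(\rho+2)S\sqrt{(H+W)T}}{(1-\gamma)^2}.$$

The epoch with $L=L^*$ has at most $T$ blocks. By Lemma 10, a later epoch begins with probability at most $1/T$. Later epochs therefore add at most $1/(1-\gamma)$ in expectation, which proves the inequality.

Finally, $H=\tilde O(1/(1-\gamma))$ and $W=\tilde O(\tau/\beta)$, so $H+W=\tilde O\big(\tau/(\beta(1-\gamma))\big)$. This gives (2). ∎

## 5 Discussion

We explain how to avoid restarts, why the original update schedule fails, and what the reduction gives for Exp3.

### 5.1 Running without restarts

The bandits in FIRST exchange no policies or value estimates. They do share the restart in line 5, which has no counterpart in KRY. Its only purpose is to find the block length.

**Corollary 12.** Run FIRST with a fixed $L\ge H+W$ and no restarts, so that a missed state simply skips its update. Then

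$$\mathbb E\,\mathrm{Reg}(T)\le\frac{(\rho+2)S\sqrt{2LT}}{(1-\gamma)^2}.$$

**Proof.** By Lemma 10, the expected number of blocks that miss $s$ is at most $1$. This is all that the proof of Lemma 8 needs, so Corollary 9 applies to the single epoch. ∎

This variant is exactly KRY's MAIN with another local learner in place of BOLD. Like BOLD, that learner sees only its own feedback and the global clock. The price is that an upper bound on $W$ must be known.

Alternatively, one can let $L$ grow with $T$, in the spirit of Wei et al. [2021]. The choice $L=H+\lceil\ln^2T\rceil$ needs neither restarts nor knowledge of $\tau$ and $\beta$. It gives $\tilde O(\sqrt T)$ regret on every fixed MDP once $\ln^2T\ge W$, which is a much larger threshold on $T$ than KRY's.

### 5.2 The original update schedule

MAIN×BOLD handles delay by the construction of Joulani et al. [2013]. It keeps one copy of BASE for each state $s$ and each residue $h$ modulo $H+1$. At step $t$, the copy $(s_t,\,t\bmod(H+1))$ draws $a_t$. At the end of step $t+H$ that copy receives $\bar g_t$, which we scale by $1-\gamma$ as before.

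**Theorem 13.** There are a constant $\varepsilon>0$, an MDP with $S=2$, $A=3$ and $\gamma=1/2$ satisfying Assumptions 1 and 2, and a bandit algorithm BASE with the following properties.

1. BASE has regret coefficient $O(1)$ and is slowly changing with rate $2/\sqrt n$.
2. If the copies of BASE are given any common horizon $n$ with $T/(H+1)\le n\le T$, then MAIN×BOLD has $\mathbb E\,\mathrm{Reg}(T)\ge(1-o(1))\,\varepsilon T$.

With $n=T$, every hypothesis of KRY's Theorem 20 holds for large $T$, including its condition $c_T\tau^2<\beta/4$. The proof is in Appendix B.

The reason for the failure is as follows. A bandit updated at every visit controls, roughly, the weighted sum

$$\sum_t\mu^{\pi_t}(s)\big[Q^{\pi_t}(s,a)-V^{\pi_t}(s)\big],$$

whereas Lemma 7 needs the unweighted one. The brackets can have either sign, so a lower bound on the weights does not let one pass between the two sums. A bandit can earn negative regret while its state is common, and this can mask poor play while its state is rare. The corresponding gap in KRY is in the proof of their Lemma 15, between (106) and (107). There, waiting times that multiply signed terms are replaced by a common upper bound.

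### 5.3 Case study: Exp3

Consider the loss-based form of Exp3 [Auer et al., 2002]. It starts from the uniform distribution. After round $i$, it multiplies $p_i(a_i)$ by $\exp\big(-\eta(1-y_i(a_i))/p_i(a_i)\big)$ and renormalizes.

With $\eta=\sqrt{2\ln A/(nA)}$, it satisfies Definition 4 with $\rho=\sqrt{2A\ln A}$ [Bubeck and Cesa-Bianchi, 2012, Theorem 3.1]. So FIRST with Exp3 attains (2), with nothing to check about delays or stability.

Theorem 13 refutes the claim that *every* slowly changing BASE works in MAIN×BOLD. It does not determine the regret of MAIN×BOLD with Exp3 in particular.

## Appendix

## A Technical tools

We use the inequality of Hoeffding [1963]: a sum of at most $u$ independent variables with values in $[-b,b]$ deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2ub^2))$.

We also need the known fact that Exp3 changes slowly [Neu et al., 2010; KRY]. Here is a proof for the form in Section 5.3.

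**Lemma 14.** Exp3 is slowly changing with rate $2\eta$.

**Proof.** Since $1-e^{-x}\le x$, the multiplication removes mass at most $\eta$. Renormalizing adds the same total mass back. ∎

## B Proof of Theorem 13

### B.1 The MDP

The states are $1,2$, the actions are $0,1,2$, and $\gamma=1/2$. The constant $\varepsilon\in(0,1/3)$ is fixed below.

- Action $0$ pays $1$ and leads to a uniformly random state.
- Action $a\in\{1,2\}$ pays $9/10$ in state $a$ and $0$ in the other state. It leads to state $a$ with probability $1-\varepsilon$.

The law of the next state depends only on the action. All transition probabilities are at least $\varepsilon$, so Assumption 1 holds with $\beta=\varepsilon$. The contraction factor of $P^\pi$ is $|P^\pi(1,1)-P^\pi(2,1)|\le1-2\varepsilon$, so Assumption 2 holds with $\tau=1/(2\varepsilon)$. Always playing $0$ is optimal, and $V^*\equiv2$.

For $k\ge0$, let $q_k$ put mass $1-2\varepsilon$ on action $k\bmod3$ and mass $\varepsilon$ on each other action. We also write $q_k$ for the policy that uses this distribution in both states. Its transition matrix has two equal rows, which we call $\mu_k$. Define

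$$w_k(s,a)=\tfrac12\,\mu_k(s)\big[Q^{q_k}(s,a)-V^{q_k}(s)\big].$$

At $\varepsilon=0$ and for $k=0,1,2$, the difference $V^{q_k}(1)-V^{q_k}(2)$ equals $0,\frac9{10},-\frac9{10}$, and $\mu_k(1)$ equals $\frac12,1,0$. This gives the following values of $w_k(1,a)$ at $\varepsilon=0$.

| | $a=0$ | $a=1$ | $a=2$ |
|---|---|---|---|
| $k\equiv0$ | $0$ | $-1/40$ | $-1/4$ |
| $k\equiv1$ | $-1/16$ | $0$ | $-27/40$ |
| $k\equiv2$ | $0$ | $0$ | $0$ |

For state $2$, exchange the labels $1$ and $2$ in both rows and columns.

Put $\delta=1/(100\cdot16^4)$. By continuity we can fix $\varepsilon>0$ so small that, for every $s$ and $a$,

$$\max_k w_k(s,a)\le\delta,\qquad\min_k w_k(s,a)\le-1/50.\tag{3}$$

By symmetry, $\mu_0$ is uniform and $V^{q_0}(1)=V^{q_0}(2)$ for every $\varepsilon$. Hence

$$w_0(s,s)-w_0(s,3-s)=9/40.\tag{4}$$

### B.2 The bandit algorithm

The copies will cycle through $q_0,q_1,q_2,\dots$ in phases of growing length. Each copy keeps time by counting its own rounds.

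Fix a multiple $C$ of $4$ with $C\ge50/(\varepsilon\delta)$. Given the horizon $n$, set

$$m=\lceil\sqrt n\rceil,\qquad e_k=16^km,\qquad u_k=Ce_k\quad(k\ge0),\qquad u_{-1}=0 .$$

*Phase* $k$ consists of the integers $u$ with $u_{k-1}<u\le u_k$. Write $k(u)$ for the phase of $u$, and define

$$\nu_u(s)=\sum_{v=1}^u\mu_{k(v)}(s),\qquad \zeta_u(s,a)=\sum_{v=1}^u w_{k(v)}(s,a),\qquad b_k(s)=\nu_{u_k}(s).$$

The *script of state $s$* is the following distribution-valued function of a real variable $i\ge0$, where $b_k=b_k(s)$.

- It equals $q_0$ on $[0,\,b_0+e_0]$.
- It equals $q_k$ on $[b_{k-1}+2e_{k-1},\,b_k+e_k]$ for $k\ge1$.
- It is linear on each gap $[b_k+e_k,\,b_k+2e_k]$.

Every action always has probability at least $\varepsilon$. Since $b_0=u_0/2$ for both states, both scripts equal $q_0$ up to $i=u_0/4$.

BASE maintains the regret estimates

$$Z_i(a)=\sum_{j=1}^i y_j(a_j)\Big(\frac{\mathbb 1\{a_j=a\}}{p_j(a)}-1\Big)$$

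and acts as follows.

1. It plays $q_0$ for $u_0/4$ rounds. It then picks $x\in\{1,2\}$ maximizing $Z_{u_0/4}(x)$, with ties going to $1$. In each later round $i$, it plays the value at $i$ of the script of state $x$.
2. It raises an *alarm* after the first round $i$, if any, with $\max_aZ_i(a)>u_2/\varepsilon$. It then abandons rule 1, moves linearly to the uniform distribution over $m$ rounds, and runs a fresh Exp3 with horizon $n$.

**Lemma 15.** BASE has regret coefficient $O(1)$ and is slowly changing with rate $2/\sqrt n$.

**Proof.** Each linear transition moves by at most $2/m$ per round. Exp3 moves by at most $2\eta\le2/\sqrt n$, by Lemma 14.

Let $\sigma$ be the round of the alarm, or $n$ if there is none. Up to round $\sigma$, each term of $Z(a)$ has absolute value at most $1/\varepsilon$. Given the past and $y_i$, the $i$th term has the same mean as $y_i(a)-y_i(a_i)$. So the expected regret against $a$ up to round $\sigma$ equals $\mathbb EZ_\sigma(a)\le(u_2+1)/\varepsilon$. The remaining rounds add at most $m+\sqrt{6n\ln3}$. The total is $O(\sqrt n)$. ∎

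### B.3 A reference run

Divide the steps of MAIN×BOLD into *periods* of $H+1$ consecutive steps, and assign period $u$ to phase $k(u)$. A *class* is a residue class of steps modulo $H+1$. Each copy is called at most once per period, and receives its feedback before its next call.

Define a *reference run* with $\hat s_1=s_1$. At each step $t$ of phase $k$, draw $\hat a_t\sim q_k$ and then $\hat s_{t+1}\sim P(\cdot|\hat a_t)$. The pairs $X_t=(\hat a_t,\hat s_{t+1})$ are independent. Let $\hat y_t$ be the scaled truncated return from step $t$ in this run.

Fix a copy $(s,h)$. Let $\hat N_u$ count the steps $t$ of class $h$ in the first $u$ periods with $\hat s_t=s$. Let $\hat Z_u(a)$ be the sum, over those steps, of

$$\hat y_t\Big(\frac{\mathbb 1\{\hat a_t=a\}}{q_k(a)}-1\Big),\qquad\text{where $k$ is the phase of step $t$.}$$

**Lemma 16.** With probability $1-o(1)$ as $T\to\infty$, for all copies $(s,h)$, actions $a$ and periods $u$,

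$$|\hat N_u-\nu_u(s)|\le e_{k(u)}/2,\qquad|\hat Z_u(a)-\zeta_u(s,a)|\le e_{k(u)}/2.\tag{5}$$

**Proof.** Let $k=k(u)$. Both sums have one term per period, possibly zero, of absolute value at most $1/\varepsilon$. The term at step $t$ depends only on $X_{t-1},\dots,X_{t+H}$, where $X_0=s_1$.

Suppose a period is neither first nor last in its phase $j$. Then its term in $\hat N$ has mean $\mu_j(s)$. Its term in $\hat Z(a)$ has mean within $\gamma^{H+1}\le1/\sqrt T$ of $w_j(s,a)$. At most $2(k+1)$ periods are first or last. So the means of the two sums differ from $\nu_u(s)$ and $\zeta_u(s,a)$ by at most

$$u_k/\sqrt T+4(k+1)/\varepsilon .$$

Since $m\ge\sqrt{T/(H+1)}$ and $H=O(\log T)$, this is at most $e_k/4$ for large $T$, uniformly in $k$.

The terms from odd periods depend on disjoint sets of the $X_t$, so they are independent. The same holds for even periods. By Hoeffding's inequality, each of these two subsums deviates from its mean by more than $e_k/8$ with probability at most $2\exp(-\varepsilon^2e_k/(128C))$. The total failure probability is therefore at most

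$$O(H)\sum_{k\ge0}Ce_k\exp\Big(-\frac{\varepsilon^2e_k}{128\,C}\Big)=o(1).\qquad∎$$

### B.4 No alarm is raised

A step of phase $k$ in the real run is *off schedule* if the acting copy's distribution is not $q_k$. Couple the two runs by setting $(a_t,s_{t+1})=X_t$ at every step that is on schedule, and using fresh randomness otherwise. The real run has the correct law, because $X_t$ is independent of the past and transitions depend only on the action.

**Lemma 17.** If (5) holds, no copy raises an alarm before step $T$.

**Proof.** We prove two claims by induction on the step $t\le T$, where $k$ is the phase of $t$.

- **(i)** Before step $t$, no copy has raised an alarm or picked the script of the wrong state.
- **(ii)** Each copy has at most $e_k/4$ off-schedule calls among steps $1,\dots,t$.

Call a step $\theta$ *bad* if it is off schedule or $s_\theta\ne\hat s_\theta$. At every other step, the two runs have the same state, action distribution, action and reward.

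Assume both claims for all steps before $t$, and let $t'\le t$ lie in phase $j$. Each class is served by two copies, so it has at most $e_j/2$ off-schedule steps before $t'$. Also, $s_\theta\ne\hat s_\theta$ forces step $\theta-1$ to be off schedule. Hence:

> $(*)$ Each class has at most $e_j/2$ steps $\theta\le t'$ with $s_\theta\ne\hat s_\theta$, and at most $e_j$ bad steps $\theta<t'$.

Combining $(*)$ with (5) gives, for a copy at state $s$:

> $(**)$ Its number of calls through step $t'$ is at most $b_j(s)+e_j$. If $t'$ is the last step of phase $j$, this number is at least $b_j(s)-e_j$.

*Claim (i).* Consider a call to copy $(s,h)$ in period $u$ of phase $j$, whose feedback arrives before step $t$. Let $Z(a)$ be the copy's estimate just after that feedback. We compare it with $\hat Z_u(a)$.

The step following the feedback is at most $t$ and lies in phase $j$ or $j+1$. By $(*)$, each class has at most $e_{j+1}$ bad steps up to the feedback. The bad steps of class $h$ thus contribute at most $2e_{j+1}/\varepsilon$ to $|Z(a)-\hat Z_u(a)|$. At any other step $\theta$ of class $h$, only the returns can differ, so that step contributes at most

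$$\frac1\varepsilon\sum_{\ell=0}^H2^{-\ell-1}\,\mathbb 1\{\theta+\ell\text{ is bad}\}.$$

For fixed $\ell$, the steps $\theta+\ell$ lie in one class. These contributions therefore sum to at most $e_{j+1}/\varepsilon$. With (5) and the choice of $C$,

$$|Z(a)-\zeta_u(s,a)|\le\frac{3e_{j+1}}\varepsilon+\frac{e_j}2\le\frac{50e_j}\varepsilon\le\delta u_j.\tag{6}$$

If $j\le2$, then $Z(a)$ has at most $u_2$ terms, so $Z(a)\le u_2/\varepsilon$ and there is no alarm.

If $j\ge3$, then by (3) one of the phases $j-3,\,j-2,\,j-1$ has $w(s,a)\le-1/50$. That phase has at least $u_j/16^4$ periods, so

$$\zeta_u(s,a)\le\delta u_j-\frac{u_j}{50\cdot16^4}=-\delta u_j .$$

By (6), $Z(a)\le0$, and again there is no alarm.

Finally, suppose this is the copy's call number $u_0/4$. Then $u\ge u_0/4$. Also $j=0$ by $(**)$, since $b_0-e_0\ge u_0/4$. By (4) and (6),

$$Z(s)-Z(3-s)\ge\frac9{40}\cdot\frac{u_0}4-2\delta u_0>0 .$$

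So the copy picks the script of its own state.

*Claim (ii).* By (i), each copy follows its own state's script through step $t$. By $(**)$, none of its calls in phase $0$ is off schedule. A call in phase $j\ge1$ has a round number $i$ with $b_{j-1}-e_{j-1}<i\le b_j+e_j$. It can be off schedule only if $i<b_{j-1}+2e_{j-1}$, which leaves at most $3e_{j-1}$ values of $i$. The copy therefore has at most $3\sum_{j<k}e_j\le e_k/5$ off-schedule calls. This completes the induction. ∎

**Proof of Theorem 13.** Part 1 is Lemma 15. By Lemmas 16 and 17, with probability $1-o(1)$ the acting copy gives every action probability at least $\varepsilon$ at every step $t\le T$. One action pays $0$ in state $s_t$. So, whatever $\pi_t$ does after its first step,

$$V^{\pi_t}(s_t)\le(1-\varepsilon)+\tfrac12\cdot2=V^*(s_t)-\varepsilon .$$

In particular, this holds whether $\pi_t$ is evaluated in the original MDP or in KRY's time-augmented one. Thus $\mathrm{Reg}(T)\ge\varepsilon T$ with probability $1-o(1)$. Since regret is never negative, part 2 follows. ∎
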